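# Certified Policy Improvement in Stochastic Control Systems Has Quasi-polynomial Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a policy together with a supermartingale certificate may fail to return, may certify far less than is achievable, and use verifiers whose cost is exponential in the state dimension. We study the cost of removing these drawbacks when a randomized base policy is available. Call a policy *$C$-covered* if it makes no trajectory more than $C$ times as likely as the base policy does, and let $p^*$ be the least failure probability of such a policy. We give an iteration on policies and multiplicative supermartingales that certifies failure probability $(1+\varepsilon)p^*+\delta$ after $O(\log(C/\delta)\cdot\log(\varepsilon^{-1}\log 9C))$ rounds, for any dynamics, action space and horizon. For horizon $T$ it can be run with a simulator alone, at a cost that is quasi-polynomial in $T$, $C$, $1/\varepsilon$ and $1/\delta$ and independent of the dimension. We also prove that polynomial cost is impossible. When $T=C=1/\delta=n$ and $p^*=0$, the optimal number of simulator calls is $n^{\Theta(\log n)}$, whereas $O(n\log n)$ rollouts suffice for deterministic dynamics.

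## 1 Introduction

Reinforcement learning (RL) often produces a policy that solves a control task some of the time. A safety-critical application needs a policy that fails rarely, and a reason to believe that it does. Žikelić, Lechner, Verma, Chatterjee and Henzinger [1] address this need with CLAPS. It splits a SpectRL specification [3] into reach-avoid tasks, initializes a policy for each task by RL, and refines that policy together with a reach-avoid supermartingale (RASM) [2].

This approach is sound, but its authors note that it need not return a policy, that its bounds need not be tight, and that it handles only part of linear temporal logic (LTL). Its verifier also uses a grid, whose size is exponential in the dimension. The underlying question is how much computation it takes to turn an imperfect policy into a nearly optimal one, with a guarantee, in a system of arbitrary dimension.

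The answer must depend on the initial policy, since a system can hide one good action sequence among exponentially many. For deterministic systems the relevant quantity is *coverage*. If a good policy makes no trajectory more than $C$ times as likely as the initial policy does, then one samples about $C$ rollouts and replays the best [12]. This fails in a stochastic system, because the best rollout may have been lucky and its luck cannot be replayed [16]. The general method for stochastic systems is sparse sampling [8], whose cost is exponential in the horizon.

In this work we show that coverage alone also suffices in stochastic systems, and that its price is quasi-polynomial. Our algorithm SPROUT (**S**upermartingales from **PR**iced roll**OUT**s) maintains a multiplicative supermartingale whose rate of decrease pays for the deviation from the base policy. It improves this certificate by Newton steps while gradually making deviation cheaper. Each step makes progress at every history at once, by an amount that does not depend on the horizon.

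**Contributions** We prove the following.

1. Polylogarithmically many rounds give a policy and a certificate that nearly match every covered policy. The number of rounds is independent of the horizon, the system and the specification (Section 4).
2. The rounds can be implemented with a simulator at quasi-polynomial cost, for arbitrary state and action spaces. No smoothness, mixing or function approximation is assumed (Section 5).
3. Every algorithm has superpolynomial cost. When a covered policy never fails and $T=C=1/\delta$, our two bounds agree up to a constant in the exponent (Section 6).

## 2 Related Work

**Supermartingale certificates** RASMs were introduced in [2], and their multiplicative form in [1]. Later work gives certificates for $\omega$-regular specifications [4], and completeness and converse theorems [5, 6]. These theorems concern the existence of certificates, whereas we bound the cost of finding a policy and a certificate. Abstraction refinement can be asymptotically optimal [7], but it partitions the state space.

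**Planning with a simulator** Sparse sampling [8] has cost independent of the state space and exponential in the horizon. Beck et al. [9] obtain cost polynomial in the inverse accuracy for finitely many actions, with an exponent that may grow without bound as the discount factor tends to one. For a single stopping decision, Chen and Goldberg [10] obtain additive error $\varepsilon$ at cost $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$. We follow their strategy of nesting simulations to a depth that is independent of the horizon. Policy improvement by rollouts goes back to [11].

**Coverage** Coverage governs best-of-$N$ sampling when the agent controls the whole trajectory [12]. Path-integral and linearly solvable control [13, 14] reduce control to sampling when the noise acts through the controlled channel. Rényi divergences, which we also use, appear as control costs in that setting in [15]. We allow arbitrary disturbances that the controller cannot influence. We know of no earlier quasi-polynomial upper bound or superpolynomial lower bound in terms of coverage for such systems.

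**Policy iteration** The view of policy iteration as Newton's method is classical [17], and the analysis of Newton's method for monotone systems in [18] was an inspiration for ours. Linear rates for regularized policy optimization [19, 20] deteriorate with the effective horizon. Our rate depends only on $\log(C/\delta)$.

## 3 Preliminaries

We study a system $x_{t+1}=f(x_t,u_t,\omega_t)$ with independent disturbances $\omega_t\sim d$, controlled for $T$ steps. Policies may be randomized and may depend on the history. We are given a *base policy* $\mu$.

We call histories *nodes*. For $t<T$, the history $(x_0,u_0,\dots,x_t)$ is a *decision node* and $(x_0,u_0,\dots,x_t,u_t)$ is a *chance node*. A history ending in $x_T$ is *terminal*. The root is $h_0=(x_0)$. Let $P$ be the kernel that draws an action from $\mu$ at a decision node and draws the next state at a chance node. We write $Py(h)=\int y(h')P(h,dh')$.

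**Assumptions** All spaces, maps and policies are Borel. From Section 5 on we use a *simulator*, which samples $P(h,\cdot)$ at any node already generated. A simulator call, a random choice and an arithmetic operation (including a real power) each cost one unit.

**Probabilistic specifications** Each terminal node has a cost $c(h)\in[0,1]$, and the *failure probability* of a policy is $J(\pi)=\mathbb E^\pi[c]$. For a reach-avoid or SpectRL specification with deadline $T$, the cost is the indicator of violation. For an infinite-horizon specification, it can be the probability that the policy used after time $T$ violates the specification, or a certified upper bound on that probability. The simulator need only return a sample in $[0,1]$ with mean $c(h)$.

**Coverage** A policy has *density* $w$ if it moves from each decision node $h$ according to $w(h,h')P(h,dh')$. Its *likelihood ratio* $m(h)$ is the product of these densities along the path to $h$. The policy is *$C$-covered* if $m\le C$ everywhere. We compete with a benchmark that also admits policies that are covered only with high probability:

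$$\mathrm{OPT}_C=\inf_\pi\big\{J(\pi)+2\,\mathbb P^\pi[m_T>C]\big\}.$$

Here $\pi$ ranges over policies with a density, and $m_T$ is the ratio at the terminal node. Clearly $\mathrm{OPT}_C\le J(\pi)$ for every $C$-covered $\pi$.

For example, let $\mu$ be a neural network policy with Gaussian exploration noise of covariance $\sigma^2I$. Add to its mean any feedback correction $\Delta_t$ with $\sum_t\|\Delta_t\|_2^2\le E\sigma^2$. The Gaussian martingale tail bound gives $\mathbb P^\pi[m_T>C]\le\delta$ for $\ln C=E/2+\sqrt{2E\ln(1/\delta)}$, in every dimension.

**Problem statement** Given $C\ge1$ and $\delta\in(0,\frac12]$, we seek a policy and a supermartingale certificate whose bound on the failure probability is close to $\mathrm{OPT}_C$ at every initial state.

## 4 Horizon-free Convergence for Multiplicative Supermartingales

We first define the certificates and a step that improves them. Theorem 1 measures the progress of one step, and Theorem 2 derives the convergence rate.

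**Prior work: multiplicative RASMs** A multiplicative RASM [1] is a nonnegative function that is small initially, is large on unsafe states, and shrinks in expectation by a fixed factor. Our certificates have the same form. They are defined on histories and need not be continuous, and their factor depends on how far the policy departs from $\mu$.

**Power-mean certificates** Put $\theta=\delta/(36C)$. For $q\ge1$ and a bounded function $y\ge\theta$ on nodes, define

$$B_qy(h)=\begin{cases}c(h)+\theta&\text{if } h\text{ is terminal},\\ Py(h)&\text{if } h\text{ is a chance node},\\ \big(P(y^{-q})(h)\big)^{-1/q}&\text{if } h\text{ is a decision node}.\end{cases}$$

**Definition 1 (Certificates and prices).** A bounded Borel function $y\ge\theta$ is a *$q$-certificate* if $y\ge B_qy$. The *price* of a density $w$ at a decision node is

$$\kappa_q(w)=\big(P(w^{q/(q+1)})\big)^{-(q+1)/q}.$$

By Jensen's inequality $\kappa_q(w)\ge1$, with equality for the base policy.

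**Definition 2 (Improvement step).** The *greedy policy* of $y$ has density $w(h,h')\propto y(h')^{-(q+1)}$. The function $y^+=I_qy$ is defined by backward recursion:

1. At a terminal node, $y^+=c+\theta$.
2. At a chance node, $y^+=Py^+$.
3. At a decision node, $y^+=\kappa_q(w)\,P(wy^+)$.

Thus $y^+$ is a supermartingale under the greedy policy, and it shrinks in expectation by the factor $1/\kappa_q(w)$ at each decision. Computing it is a linear policy evaluation.

**Lemma 1 (Soundness).** [Proof in Appendix A] *Let $y$ be a $q$-certificate with greedy policy $\pi$, and let $y^+=I_qy$. Then $y^+\le y$, the function $y^+$ is a $q'$-certificate for every $q'\ge q$, and $J(\pi)\le y^+(h_0)$.*

**Progress of one step** The next theorem compares a certificate with an arbitrary covered policy, which the algorithm does not know.

**Theorem 1.** [Proof in Appendix B] *Let $\pi^*$ have likelihood ratio $m\le C'$, and let $v(h)$ be $\theta$ plus its expected cost from $h$. Let $y$ be a $q$-certificate and $Z\ge1$. If*

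$$\Big(\frac{y}{v}\Big)^q\frac{m}{C'}\le Z\quad\text{at every node,}\qquad\text{then}\qquad\Big(\frac{I_qy}{v}\Big)^q\frac{m}{C'}\le\frac{Z^2}{2Z-1}\quad\text{at every node.}$$

So one step squares $1-1/Z$. A large $Z$ is roughly halved, and convergence is quadratic once $Z$ is near one. The hypothesis is one-sided, which matters because the iteration may also find gains that no covered policy can reach.

**Lowering the price** A larger $q$ gives a tighter bound, but a large $q$ at the outset would make the initial $Z$ huge. We therefore raise the exponent gradually to a target $q\ge1$:

$$\Lambda=\Big\lceil4\ln\frac{18C}{\theta}\Big\rceil,\qquad N=\Lambda+1+\lceil\Lambda\log_2q\rceil,\qquad q_k=\min\big\{q,\,(1+1/\Lambda)^{\max\{0,\,k-\Lambda-1\}}\big\}.\tag{1}$$

Then $q_N=q$ and $N=O(\log(C/\delta)\log(2q))$.

**Theorem 2.** [Proof in Appendix C] *Let $y_0\equiv2$ and $y_k=I_{q_k}y_{k-1}$, and let $\pi_N$ be the greedy policy used in step $N$. At every initial state,*

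$$J(\pi_N)\le y_N(h_0)\le(9C)^{1/q}\,\mathrm{OPT}_C+\delta.\tag{2}$$

*For $\varepsilon\in(0,1]$ and $q=\ln(9C)/\ln(1+\varepsilon)$, the right-hand side equals $(1+\varepsilon)\mathrm{OPT}_C+\delta$.*

Since $N$ does not depend on $T$, the result extends to all of LTL.

**Corollary 1.** [Proof in Appendix C] *Let $\phi$ be any measurable property of infinite trajectories, and let $c(h)$ be the probability that $\mu$ violates $\phi$ given $h$. Let $\pi$ have likelihood ratio at most $C$ at all finite histories, and choose $q$ from $\varepsilon$ as above. For all large $T$, following $\pi_N$ for $T$ steps and $\mu$ afterwards violates $\phi$ with probability at most $(1+\varepsilon)\mathbb P^\pi[\neg\phi]+2\delta$.*

This corollary counts exact policy evaluations. For general LTL formulas, finite simulations cannot supply the terminal cost [21].

## 5 Dimension-free Synthesis for Probabilistic Specifications

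We now implement the iteration with a simulator. Each $y_k$ is represented by a procedure that estimates it on demand, using calls to the procedure for $y_{k-1}$.

**Challenges** There are three difficulties.

- The action space may be infinite. We draw $M$ candidate actions from $\mu$ and choose among them, as in importance resampling [22].
- The product of the prices along a trajectory can have enormous variance. We pay a price $\kappa$ by splitting the trajectory into $\kappa$ copies on average, as in particle splitting [23]. The certificate itself then bounds the expected number of copies.
- Estimation errors could compound across rounds. We treat the estimation noise as part of the policy and define $y_k$ as the exact mean of the resulting procedure. Each $y_k$ is then an exact certificate, and one accuracy level suffices for all rounds.

**The candidate system** Replace each decision node by a chance node that draws $M$ independent actions from $\mu$. Follow it by a decision node with $M$ children, one per candidate, at which $P$ is uniform. Any policy for this system can be executed in the original system with the same failure probability. We use (1) and set

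$$M=\Big\lceil\frac{12CT^3}{\theta^4}\Big\rceil,\qquad\eta=\frac1{70q^2NT},\qquad S=\Big\lceil\frac{324M^4T}{\eta^3\theta^4}\Big\rceil.$$

**Algorithm 1** SPROUT

```
Estimate(k, h):
    if k = 0: return 2
    return the average of S independent calls Rollout(k, h)

Choose(k, h):                 # h is a decision node with children h_1..h_M
    Y_i := Estimate(k-1, h_i) for i = 1..M
    w_i := Y_i^(-(q_k+1)), rescaled so that the w_i have average 1
    draw i with probability w_i / M
    return h_i and the price of w at exponent q_k

Rollout(k, h):
    if h is terminal: return theta + a sample of the cost
    if h is a chance node: sample a child h' and return Rollout(k, h')
    (h', kappa) := Choose(k, h)
    draw L from {floor(kappa), ceil(kappa)} with mean kappa
    return the sum of L independent calls Rollout(k, h')

Policy: at each real decision, draw M candidates from mu and play
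        the one selected by Choose(N, .)
```

**Theorem 3.** [Proof in Appendix D] *Let $\pi_N$ be the policy of Algorithm 1, and let $y_N(h)$ be the mean of $\mathrm{Rollout}(N,h)$. Then $y_N$ is a supermartingale under $\pi_N$, and (2) holds at every initial state. The expected cost of running $\pi_N$ for one episode, or of one call $\mathrm{Estimate}(N,h)$, is*

$$(TCq/\delta)^{O(\log(C/\delta)\,\log(2q))},$$

*where the implied constant is absolute.*

Inequality (2) has no confidence parameter and needs no verifier, since the certificate conditions hold by construction. The numerical value of $y_N(h_0)$ is obtained by sampling.

**Composing edge policies** Theorem 3 holds at all initial states simultaneously, so SPROUT can solve the edge tasks of an abstract graph in the sense of [1].

**Corollary 2.** [Proof in Appendix D] *Fix a source-to-target path in an abstract graph. Give each edge $e$ a base policy and a deadline $T$, and let $p_e$ be the supremum of $\mathrm{OPT}_C$ over its source region. With $q$ chosen from $\varepsilon$ as in Theorem 2, running SPROUT on the edges in order satisfies the specification with probability at least $\prod_e\max\{0,\,1-(1+\varepsilon)p_e-\delta\}$.*

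The cost is the sum of the costs of the edges. Its exponent therefore involves the coverage of a single edge, although coverage multiplies along the path.

## 6 A Matching Lower Bound

Suppose that some $C$-covered policy never fails. A rollout of $\mu$ then succeeds with probability at least $1/C$. With deterministic dynamics, $\lceil C\ln(1/\delta)\rceil$ rollouts contain a successful action sequence with probability at least $1-\delta$. No polynomial bound holds with stochastic dynamics.

**Theorem 4.** [Proof in Appendix E] *There is an absolute constant $a>0$ with the following property. For all integers $k\ge1$, $b\ge4$ and $H\ge b^2/a$, there is a family of reach-avoid problems with horizon $kH$, two actions, two disturbance values and the uniform base policy. Each member satisfies one of the following:*

1. *Some $b^k$-covered policy never fails.*
2. *Every policy fails with probability at least $(1-2/b)^k$.*

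*Any algorithm that identifies the case with probability at least $2/3$ needs at least $(aH/b^2)^{k/12}$ evaluations of $f$, even if it may choose all arguments of $f$.*

The construction hides a random walk whose steps are determined either by the actions or by the disturbances. In the first case a mild bias steers the walk to safety. In the second case no policy affects its law. Telling the two apart takes polynomially many queries, and each level of nesting multiplies the required coverage only by $b$. The nesting follows the pattern of recursive Fourier sampling [24].

**Corollary 3.** [Proof in Appendix E] *Consider algorithms that guarantee $J\le\delta$ whenever some $C$-covered policy never fails. For $T=C=1/\delta=n$, the least possible worst-case expected number of simulator calls per episode is $n^{\Theta(\log n)}$. For $T=C=n$ and $\delta=1/40$, it is still at least $n^{\Omega(\log n/\log\log n)}$.*

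## 7 Concluding Remarks

A base policy that covers a good policy can always be improved to nearly match it, with a supermartingale certificate, in any dimension. This takes polylogarithmically many policy evaluations and quasi-polynomially many simulator calls, and polynomially many calls do not suffice.

Some limitations remain. Our bounds match for constant $q$. For the factor $1+\varepsilon$, the upper bound in the regime of Corollary 3 is $n^{O(\log n\log\log n)}$ when $\varepsilon$ is fixed and $n^{O(\log^2n)}$ when $\varepsilon=1/n$. We do not know whether these extra factors are necessary. The benchmark contains only policies that are covered with high probability. Finally, the sample sizes in Algorithm 1 are far from practical. Fitting each $y_k$ by a neural network would remove the nesting, but by Theorem 4 a polynomial guarantee for that variant needs further assumptions on the system.

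# Appendix

Lemmas 1, 2 and 4 and Theorem 1 use only that the nodes form a tree of finite depth. They therefore also apply to the candidate system.

## A Proof of Lemma 1

**Lemma 2.** *At a decision node $h$, every density $w$ satisfies $B_qy(h)\le\kappa_q(w)P(wy)(h)$. Equality holds for the greedy density of $y$, for which*

$$\kappa_q(w)\,w(h,h')=\big(B_qy(h)/y(h')\big)^{q+1}.\tag{3}$$

*Proof.* Let $\alpha=q/(q+1)$. Hölder's inequality gives

$$P(w^\alpha)=P\big((wy)^\alpha y^{-\alpha}\big)\le\big(P(wy)\big)^\alpha\big(P(y^{-q})\big)^{1-\alpha}.$$

Raising this to the power $1/\alpha$ gives $1/\kappa_q(w)\le P(wy)/B_qy$.

The greedy density is $w=y^{-(q+1)}/D$ for a normalizer $D$. Then $P(w^\alpha)=(B_qy)^{-q}D^{-\alpha}$, so $\kappa_q(w)=D\,(B_qy)^{q+1}$. This is (3), and it gives $\kappa_q(w)P(wy)=(B_qy)^{q+1}P(y^{-q})=B_qy$. ∎

*Proof of Lemma 1.* Suppose that $y^+\le y$ at the children of $h$. By Definition 2 and the equality case of Lemma 2, $y^+(h)\le B_qy(h)\le y(h)$. Backward induction gives $y^+\le y$.

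Prices are at least one, so another backward induction shows that $y^+(h)$ is at least $\theta$ plus the expected cost of $\pi$ from $h$. The inequality in Lemma 2 gives $y^+\ge B_qy^+$. Finally, $B_qy^+\ge B_{q'}y^+$ for $q'\ge q$, by the monotonicity of power means. ∎

## B Proof of Theorem 1

Write $B=B_qy$ and $y^+=I_qy$, and define

$$\rho=B/y\in(0,1],\qquad r=y^+/y,\qquad z=(y/v)^q\,m/C'\in[0,Z].$$

**A change of measure** Define

$$K(h,dh')=\begin{cases}\big(y(h')/B(h)\big)\,P(h,dh')&\text{at chance nodes},\\ \big(B(h)/y(h')\big)^q\,P(h,dh')&\text{at decision nodes}.\end{cases}$$

By the definition of $B$, this is a probability kernel. Definition 2 and (3) give

$$r=\rho\ \text{ at terminal nodes},\qquad r=\rho\,Kr\ \text{ elsewhere}.\tag{4}$$

We claim that

$$\rho^qz\le1\ \text{ at terminal nodes},\qquad\rho^qz\le Kz\ \text{ elsewhere}.\tag{5}$$

Note that $\rho^qz=(B/v)^qm/C'$. There are three cases.

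1. At a terminal node, $B=v$ and $m\le C'$.
2. At a chance node, $m$ does not change and $Pv=v$. Jensen's inequality gives
$$Kz=\frac m{C'}K\big((v/y)^{-q}\big)\ge\frac m{C'}\big(K(v/y)\big)^{-q}=\frac m{C'}(v/B)^{-q}.$$
3. At a decision node, let $w^*$ be the density of $\pi^*$. Then $m(h')=m(h)w^*(h,h')$ and $P(w^*v)=v$. Jensen's inequality gives
$$Kz=\frac m{C'}B^qP(w^*v^{-q})\ge\frac m{C'}B^qv^{-q}.$$

**An affine majorant** Let

$$G(s)=\frac{(q+1)Z-s}{(q+1)Z-1}.$$

This function is affine, decreasing and positive on $[0,Z]$, and $G(1)=1$. The derivative of $s^{1/q}G(s)$ has the sign of $Z-s$. Hence $s^{1/q}G(s)$ is nondecreasing on $[0,Z]$, and therefore

$$\rho\,G(\rho^qs)\le G(s)\qquad\text{for }s\in[0,Z]\text{ and }\rho\in(0,1].\tag{6}$$

We prove $r\le G(z)$ by backward induction, using (4), (5) and (6). At a terminal node, $r=\rho\le\rho\,G(\rho^qz)\le G(z)$. At any other node,

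$$r=\rho\,Kr\le\rho\,K\big(G(z)\big)=\rho\,G(Kz)\le\rho\,G(\rho^qz)\le G(z).$$

**Conclusion** Since $s\,G(s)^q$ is nondecreasing on $[0,Z]$,

$$\Big(\frac{y^+}{v}\Big)^q\frac m{C'}=z\,r^q\le Z\,G(Z)^q=Z\Big(1+\frac{1-1/Z}{q}\Big)^{-q}\le\frac{Z}{2-1/Z}.$$

The last step is Bernoulli's inequality, which uses $q\ge1$. ∎

## C Proofs of Theorem 2 and Corollary 1

We first bound the likelihood ratio of the benchmark policy on both sides.

**Lemma 3.** *For every policy $\pi$ with a density, there is a policy $\pi^*$ whose likelihood ratio lies in $[\theta,3C]$ at every node and which satisfies $J(\pi^*)\le J(\pi)+2\,\mathbb P^\pi[m_T>C]+\theta$.*

*Proof.* Under $P$, the ratio $m$ is a martingale that starts at one and does not change at chance nodes. Let $A$ be the compensator of the supermartingale $m\wedge C$. That is, $A(h_0)=0$, and for each child $h'$ of $h$,

$$A(h')=A(h)+(m\wedge C)(h)-P(m\wedge C)(h).$$

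The increments of $A$ lie in $[0,C]$ and vanish at chance nodes. Its terminal value satisfies

$$\mathbb E^\mu[A_T]=\mathbb E^\mu[(m_T-C)_+]\le\mathbb P^\pi[m_T>C].$$

Let $\tilde m$ be the martingale $(m\wedge C)+A$, stopped at the first node where $A\ge C$. Then $0\le\tilde m\le3C$. If it is not stopped, then $\tilde m_T\le m_T+A_T$. If it is stopped, then $\tilde m_T\le C+A_T\le2A_T$. Hence

$$\mathbb E^\mu[\tilde m_Tc]\le J(\pi)+2\,\mathbb P^\pi[m_T>C].$$

The martingale $m^*=(1-\theta)\tilde m+\theta$ starts at one, lies in $[\theta,3C]$ and does not change at chance nodes. It is therefore the likelihood ratio of the policy with density $m^*(h')/m^*(h)$. That policy has failure probability $\mathbb E^\mu[m_T^*c]\le\mathbb E^\mu[\tilde m_Tc]+\theta$. ∎

We analyze the schedule with some slack, which Appendix D will use.

**Lemma 4.** *Let $y_0\equiv2$. Suppose that, for $1\le k\le N$, the function $y_k$ is a $q_k$-certificate and $y_k\le(9/8)^{1/q}I_{q_k}y_{k-1}$. Then every policy $\pi^*$ with likelihood ratio in $[\theta/2,6C]$ satisfies*

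$$y_N(h_0)\le(9C)^{1/q}\big(J(\pi^*)+\theta\big).$$

*Proof.* Let $m$ and $v$ belong to $\pi^*$ as in Theorem 1, and put

$$Z(y,s)=\sup_h\Big(\frac{y(h)}{v(h)}\Big)^s\frac{m(h)}{6C}.$$

The exponents are nondecreasing and $c+\theta\le2$, so each $y_{k-1}$ is a $q_k$-certificate. For $Z\ge2$ we have $Z^2/(2Z-1)\le2Z/3$. Theorem 1 therefore shows that

$$Z\ge2\ \text{ and }\ Z(y_{k-1},q_k)\le Z\quad\text{imply}\quad Z(y_k,q_k)\le\tfrac34Z.\tag{7}$$

Initially $Z(y_0,1)\le2/\theta$. The first $\Lambda+1$ exponents equal one, and $(4/3)^\Lambda\ge18C/\theta$. Applying (7) $\Lambda$ times gives $Z(y_\Lambda,q_{\Lambda+1})\le2$.

Now suppose that $k\ge\Lambda+1$ and $Z(y_{k-1},q_k)\le2$. By (7), $Z(y_k,q_k)\le3/2$. Since $m\ge\theta/2$, it follows that $(y_k/v)^{q_k}\le18C/\theta$ everywhere. Since $0\le q_{k+1}-q_k\le q_k/\Lambda$,

$$Z(y_k,q_{k+1})\le\tfrac32\,(18C/\theta)^{1/\Lambda}\le2.$$

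By induction $Z(y_N,q)\le3/2$. Evaluating at the root, where $m=1$, gives the claim. ∎

*Proof of Theorem 2.* Lemma 1 gives the first inequality in (2), and it shows that the iterates satisfy the hypotheses of Lemma 4. Lemmas 3 and 4 then give $y_N(h_0)\le(9C)^{1/q}(\mathrm{OPT}_C+2\theta)$. The second inequality follows because $(9C)^{1/q}\cdot4\theta\le\delta$. ∎

*Proof of Corollary 1.* Under $\mu$, the likelihood ratio of $\pi$ is a bounded martingale. It converges in $L^1$ to the density of $\mathbb P^\pi$ with respect to $\mathbb P^\mu$. For horizon $T$ we have $\mathrm{OPT}_C\le\mathbb E^\mu[m_T\mathbf 1_{\neg\phi}]$, and the right-hand side tends to $\mathbb P^\pi[\neg\phi]$. The composed policy violates $\phi$ with probability $J(\pi_N)$, so Theorem 2 applies. ∎

## D Proofs of Theorem 3 and Corollary 2

**Lemma 5.** *Let $\pi^*$ have likelihood ratio in $[\theta,3C]$. Then the candidate system has a policy with likelihood ratio in $[\theta/2,6C]$ and failure probability at most $J(\pi^*)+2\theta$.*

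*Proof.* Put $\gamma=\theta/(2T)$, so that $(1-\gamma)^{-T}\le1+\theta\le2$ and $(1+\gamma)^{-T}\ge1/2$. At a decision, let $w_1,\dots,w_M$ be the values of the density of $\pi^*$ at the candidates, and let $\bar w$ be their average. As long as $|\bar w-1|\le\gamma$, choose candidate $i$ with probability $w_i/(M\bar w)$. From the first violation of this condition on, choose uniformly.

The likelihood ratio of this policy is a value of the ratio of $\pi^*$ divided by at most $T$ factors in $[1-\gamma,1+\gamma]$. It therefore lies in $[\theta/2,6C]$.

Each $w_i$ has mean one and is at most $3C/\theta$, so its variance is at most $3C/\theta$. By Chebyshev's inequality, a violation at a given decision has conditional probability at most $3C/(\theta M\gamma^2)\le\theta/T$.

Restricted to the event of no violation, the law of the chosen action is at most $(1-\gamma)^{-1}$ times its law under $\pi^*$. The failure probability is therefore at most $(1-\gamma)^{-T}J(\pi^*)+\theta\le J(\pi^*)+2\theta$. ∎

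*Proof of Theorem 3.* We work in the candidate system. Let $y_0\equiv2$, and for $k\ge1$ let $y_k(h)$ be the mean of $\mathrm{Rollout}(k,h)$.

**Each $y_k$ is a certificate** We have $y_k=c+\theta$ at terminal nodes and $y_k=Py_k$ at chance nodes. At decision nodes,

$$y_k=\mathbb E\big[\kappa_{q_k}(w)\,P(wy_k)\big],\tag{8}$$

where $w$ is the random density computed by $\mathrm{Choose}$. By Lemma 2, $y_k$ is a $q_k$-certificate. Since prices are at least one, $y_N$ is a supermartingale under $\pi_N$, and $J(\pi_N)\le y_N(h_0)$.

Prices are also at most $M$. Indeed, with $\alpha=q_k/(q_k+1)$, the bound $w\le M$ gives $P(w^\alpha)\ge M^{\alpha-1}$, and so $\kappa_{q_k}(w)\le M^{1/q_k}\le M$.

**The inductive claim** Put $\lambda=e^{1/(10qN)}$. We prove the following for $1\le k\le N$:

- (a) $y_k\le\lambda\,I_{q_k}y_{k-1}$, and hence $y_k\le2\lambda^k\le3$ by Lemma 1.
- (b) $\mathrm{Estimate}(k,h)$ has variance at most $108M^2T/(\theta S)$ for every $h$.

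Statement (b) and the bound $y_k\le3$ are trivial for $k=0$.

To prove (a), let $y^+=I_{q_k}y_{k-1}$, so that $\theta\le y^+\le3$. Consider a call $\mathrm{Choose}(k,h)$. By (b) for $k-1$ and Chebyshev's inequality, all $M$ estimates have absolute error at most $\eta\theta$, except with probability at most

$$\beta=\frac{108M^3T}{S\eta^2\theta^3}.$$

Suppose that they do, so that their relative errors are at most $\eta$. The power mean is monotone and homogeneous. By (3), each number $\kappa_{q_k}(w)w_i$ then exceeds its value for the exact greedy density by a factor of at most

$$\Big(\frac{1+\eta}{1-\eta}\Big)^{q+1}\le e^{6q\eta}.$$

In the exceptional case we use $\kappa_{q_k}(w)P(wy^+)\le3M\le(3M/\theta)\,y^+(h)$. The choice of $S$ gives $3M\beta/\theta\le\eta$, so

$$\mathbb E\big[\kappa_{q_k}(w)P(wy^+)\big]\le(e^{6q\eta}+\eta)\,y^+(h)\le e^{7q\eta}\,y^+(h).$$

Every path has $T$ decision nodes. Backward induction with (8) gives $y_k\le e^{7q\eta T}y^+=\lambda y^+$, which is (a).

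To prove (b), consider the tree of level-$k$ calls generated by $\mathrm{Rollout}(k,h)$. Each leaf contributes at least $\theta$ to the output, whose mean is at most $3$. The tree therefore has at most $3/\theta$ leaves in expectation. Each branch has at most $3T+1\le4T$ calls, so the expected number of calls is at most $12T/\theta$.

Given the first move of a call, the conditional mean of its output lies in $[0,3M]$, and its subcalls are independent. By the law of total variance and backward induction, the variance of the output is at most $9M^2$ times the expected number of calls. This is at most $108M^2T/\theta$, and averaging $S$ copies gives (b).

**The guarantee** Since $\lambda\le(9/8)^{1/q}$, Lemma 4 applies. With Lemmas 3 and 5 it gives

$$y_N(h_0)\le(9C)^{1/q}(\mathrm{OPT}_C+4\theta)\le(9C)^{1/q}\mathrm{OPT}_C+\delta.$$

**The cost** Let $W_k$ be the supremum over $h$ of the expected cost of $\mathrm{Estimate}(k,h)$. The bound on the number of calls gives

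$$W_k\le S\cdot\frac{12T}{\theta}\cdot O(M)\cdot(W_{k-1}+1).$$

All factors before the last are polynomial in $TCq/\delta$, so $W_N=(TCq/\delta)^{O(N)}$. An episode has expected cost $O(TM(W_{N-1}+1))$. ∎

*Proof of Corollary 2.* Switch to the next edge as soon as the current reach-avoid task is completed. Each edge then starts in its source region. By Theorem 3 it fails with conditional probability at most $(1+\varepsilon)p_e+\delta$. Multiplying the conditional success probabilities gives the claim. ∎

## E Proofs of Theorem 4 and Corollary 3

For a partial Boolean function $g$, let $\mathsf R_\epsilon(g)$ be the least worst-case number of input bits that a randomized algorithm must read to compute $g$ on its domain with error at most $\epsilon$. We use the following published result.

**Theorem 5 ([25]).** *There is an absolute constant $a_1>0$ such that all partial Boolean functions $F$ and $g$ satisfy*

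$$\mathsf R_{1/3}(F\circ g)\ge a_1\,\mathsf R_{4/9}(F)\sqrt{\mathsf R_{1/3}(g)}.$$

*Here $F\circ g$ applies $g$ to disjoint blocks of the input and $F$ to the results. It is defined when all these applications are.*

**The basic problem** Let actions and disturbances take values in $\{-1,1\}$, with uniform disturbances and the uniform base policy. The sequences of at most $H$ pairs $(u,\omega)$ form a 4-ary tree. An input assigns a cost in $\{0,1\}$ to each leaf. Put $g=0$ if some $b$-covered policy has expected cost zero, and $g=1$ if every policy has expected cost at least $1-2/b$.

**Lemma 6.** *If $Q\ge1$ is an integer and $H\ge8001\,b^2Q^6$, then $\mathsf R_{1/3}(g)>Q$.*

*Proof.* Put $R=20Q^2$ and $\ell=20Qb^2R^2$, so that $H\ge Q(\ell+1)$. Give each internal vertex $h$ an independent uniform sign $s(h)$. The edge $(u,\omega)$ out of $h$ has *step* $s(h)u$ in world 0 and step $s(h)\omega$ in world 1. Let $X$ be the sum of the steps from the root. A leaf has cost one exactly when $X$ hits $-R$ before $(b-1)R$ along its path.

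*The two worlds have different values of $g$.* Fix the signs. In world 0, stop $X$ at the two barriers and put $m=1+X/R$. This martingale starts at one, lies in $[0,b]$, changes only with the actions, and vanishes at leaves of cost one. It is the likelihood ratio of a $b$-covered policy of cost zero, so $g=0$.

In world 1, $X$ is a simple random walk under every policy. It hits the upper barrier first with probability at most $1/b$. The expected exit time of a simple random walk from this interval is $(b-1)R^2$, so $X$ hits neither barrier with probability at most $bR^2/H\le1/b$. Hence $g=1$.

*An idealized run.* Fix an algorithm that reads at most $Q$ distinct leaves. The paths to the leaves read so far form the explored tree. Each query after the first leaves this tree along one edge, which we call *secondary*. All other explored edges are *primary*. The primary edges added by one query form a path, which we call a *segment*.

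Let $\bar X$ be the sum of the steps on primary edges only. There are fewer than $Q$ secondary edges, so $|X-\bar X|\le Q$ on the explored tree. In the *idealized run*, a query is answered with one exactly when $\bar X$ hits $-R+Q$ before $(b-1)R-Q$ along its path.

Each explored internal vertex has exactly one primary edge leaving it. In both worlds, the step on that edge is a fresh uniform sign. The idealized run therefore has the same law in both worlds. We show that in either world, all its answers equal the true costs with probability at least $9/10$.

*Both walks exit their intervals.* Given the earlier segments, a new segment is a simple random walk. Such a walk moves a distance $bR$ from its start in expected time $b^2R^2$. By Markov's inequality, except with probability $Qb^2R^2/\ell=1/20$, every segment of length at least $\ell$ moves this far within its first $\ell$ steps.

An explored path from the root to a leaf consists of initial pieces of at most $Q$ segments, separated by secondary edges. Since $H\ge Q(\ell+1)$, one of these pieces has length at least $\ell$. Along it, both $X$ and $\bar X$ move a distance $bR$. So both walks hit one of their barriers on every explored path.

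*They exit on the same side.* Condition on the coins of the algorithm and on the primary steps that occur up to the first time $\bar X$ hits a barrier on each path. These determine the idealized run. The remaining primary steps are still independent and uniform.

Fix a queried leaf, and suppose that $\bar X$ exits at $-R+Q$ along its path. Up to that point $X<(b-1)R$. For $X$ to exit at its upper barrier, $\bar X$ must next reach $(b-1)R-Q$ before $-R-Q$. By the gambler's ruin formula, this has probability at most $2Q/(bR)\le Q/R$. The other case is symmetric. A union bound over the queries gives probability at most $Q^2/R=1/20$.

Thus in each world the true run agrees with the idealized run with probability at least $9/10$. The probabilities of answering one in the two worlds differ by at most $1/5$, whereas computing $g$ requires a difference of at least $1/3$. ∎

*Proof of Theorem 4.* Let $g_1=g$ and $g_k=g_{k-1}\circ g$. An input of $g_k$ assigns costs to the leaves of the tree of depth $kH$.

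If $g_k=0$, concatenating the policies for the $k$ blocks gives a $b^k$-covered policy of cost zero. If $g_k=1$, then by induction every policy reaches a last block with $g=1$ with probability at least $(1-2/b)^{k-1}$. It then fails with conditional probability at least $1-2/b$.

Take $Q=\lfloor(H/(8001b^2))^{1/6}\rfloor$, which is at least one if $a\le1/8001$. Majority voting gives $\mathsf R_{4/9}(F)=\Omega(\mathsf R_{1/3}(F))$ for partial Boolean functions. By Theorem 5 and Lemma 6, there is an absolute $a_0\in(0,1]$ such that

$$\mathsf R_{1/3}(g_k)\ge(a_0\sqrt Q)^k\ge(aH/b^2)^{k/12},\qquad\text{where }a=\frac{a_0^{12}}{64\cdot8001}.$$

To obtain a control system, let the state record all past actions and disturbances. Let the last transition move to an unsafe state if the leaf has cost one, and to a target state otherwise. One evaluation of $f$ reveals at most one input bit. ∎

*Proof of Corollary 3.* The upper bound is Theorem 3 with $q=1$ and $\mathrm{OPT}_C=0$.

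For the lower bounds, let $p=(1-2/b)^k$, and suppose that $b^k\le C$, $kH\le T$ and $\delta\le p/20$. Pad the horizon to $T$ with idle steps. Consider an algorithm that meets the guarantee with at most $W$ expected simulator calls per episode.

Simulate $j=\lceil2/p\rceil\le3/p$ independent episodes of it. Report case 2 of Theorem 4 if some episode fails, or as soon as the number of calls would exceed $10j(W+T)$. Otherwise report case 1. The error probability is at most $j\delta+1/10\le1/4$ in case 1, and at most $(1-p)^j\le e^{-2}$ in case 2. Theorem 4 gives

$$W+T\ge\frac p{30}\,(aH/b^2)^{k/12}.$$

Take $H=\lfloor n/k\rfloor$, with $n$ large. For $\delta=1/n$, choose $b=4$ and $k=\lfloor\frac12\log_2n\rfloor$. Then $p\ge n^{-1/2}$ and $W\ge n^{\Omega(\log n)}$. For $\delta=1/40$, choose $b=4k$, where $k$ is the largest integer with $(4k)^k\le n$. Then $p\ge1/2$ and $W\ge n^{\Omega(\log n/\log\log n)}$. ∎
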